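# A Sharp Memory Threshold for Retrospective Trust-Region Methods with Simple Decrease

Claude

*Autonomous unpublished manuscript*

**Abstract**

The basic trust-region method retains a subsequence of gradients tending to zero if every step that reduces the objective function is accepted. We show that the retrospective method loses this property, even with exact Newton steps on a smooth strongly convex function of two variables. We then consider a variant which checks its models against the last $q$ iterates. For quadratic models in $n$ variables, with bounded radii and expansion factors and under classical assumptions, the property is recovered if and only if $q\ge n(n+3)/2$. Strongly convex counterexamples with exact Newton steps exist for all $q\le n(n+1)/2-3$. Upper and lower complexity bounds are also given for steps satisfying the usual Cauchy-type condition. They show that, for $n\ge 3$, no finite memory restores the classical $O(\epsilon^{-2})$ estimate under simple decrease.

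**Keywords:** unconstrained minimization, retrospective trust-region methods, counterexamples, worst-case complexity, Fekete points.

## 1 Introduction

A classical trust-region method uses one number, the ratio $\rho_k$ of achieved to predicted reduction, both to accept a step and to choose the next radius (see Conn, Gould and Toint, 2000). Bastin, Malmedy, Mouffe, Toint and Tomanos (2007) separated these decisions. Their retrospective method chooses the radius by testing the *new* model at the *previous* iterate, and keeps $\rho_k$ only for the acceptance test $\rho_k\ge\eta_1$, where $\eta_1>0$. They proved that the standard first- and second-order convergence theorems remain valid. Fan, Pan and Song (2016) studied a version whose radius tends to zero. Rieussec and Bastin (2026) obtained an $O(\epsilon^{-2})$ complexity bound, as well as convergence with linearly growing model Hessians. Their framework requires the radius to contract whenever $\rho_k$ is below a positive constant.

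The classical method does not need a positive acceptance threshold. If every step that reduces $f$ is accepted ("simple decrease"), one still has $\liminf\|\nabla f(x_k)\|=0$ (Powell, 1984; Nocedal and Wright, 2006, Theorem 4.5), although Yuan (1998) showed that some limit points may then be non-critical. It is natural to ask whether the retrospective theory extends in the same way and, if it does not, whether looking further into the past helps.

To answer both questions we study an algorithm RTR($q$) with quadratic models, a memory of $q$ iterates, and bounded radii and expansion factors. The original retrospective ratio corresponds to $q=1$. The critical memory is

$$q_*\stackrel{\rm def}{=}\tfrac12 n(n+3).$$

- If $q\ge q_*$, simple decrease suffices under the classical assumptions. A gradient of norm below $\epsilon$ is found in $O(\epsilon^{-2R/(R-1)})$ iterations, where $R=(q+1)/q_*$ (Theorem 3.4).
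- If $q<q_*$, the gradients may stay bounded away from zero. This happens with Taylor models, all retrospective ratios equal to one, and steps achieving any prescribed fraction $\theta<1$ of the optimal model decrease (Theorem 4.2).
- For steps satisfying the Cauchy-type condition, the exponent $2R/(R-1)$ is asymptotically exact when $n\to\infty$ along suitable memories for which $R$ tends to an integer $r\ge2$. For $q=1$, $n\ge4$ and $0<\eta_1\le\frac12$, the worst case is of exact order $\eta_1^{-1}\epsilon^{-2}$ (Theorem 4.3).
- With simple decrease and exact Newton steps, failure occurs on a strongly convex function, from an open set of starting points, whenever $q\le q_*-n-3$. This extends to $q\le q_*-2$ if $n=2$, or if $n\geq 3$ and the threshold for keeping the radius is small enough (Theorem 4.6). In contrast with Yuan's example, no limit point is critical.

Several of our tools are borrowed. The determinant argument of Lemma 3.2 is the one used to bound the eluder dimension of linear function classes (Russo and Van Roy, 2013). A related principle, that a poor prediction improves the geometry of the sample set, appears in derivative-free optimization (Scheinberg and Toint, 2010). Prescribing iterates and then interpolating an objective function is a standard technique (Cartis, Gould and Toint, 2010), as is letting the iterates approach a polygon while an extra coordinate decays (Mascarenhas, 2014). Failures of Newton's method with a linesearch on strictly convex functions are given by Jarre and Toint (2016).

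Section 2 states the algorithm, Section 3 proves the upper bounds and Section 4 constructs the examples. Some remaining questions are listed in Section 5.

## 2 A retrospective algorithm with memory

We wish to minimize a twice continuously differentiable function $f:\mathbb R^n\to\mathbb R$. We write $g_k=\nabla f(x_k)$, use the Euclidean norm, and denote by $B(x,\Delta)$ the closed ball of centre $x$ and radius $\Delta$. Models belong to the space $\mathcal P$ of polynomials of degree at most two, whose dimension is $N=q_*+1$.

An iteration is *successful* if its trial point is accepted. Let $\mathcal W_k$ consist of $k$ and the indices of the last $q$ successful iterations before $k$ (all of them, if there are fewer). We define

$$\tilde\rho_{i,j}=\frac{f(x_j)-f(x_i)}{m_i(x_j)-m_i(x_i)}\qquad\text{and}\qquad \tilde\rho_k=\min\{\tilde\rho_{i,j}: i,j\in\mathcal W_k,\ j<i\}. \tag{2.1}$$

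The numerators are positive, and a ratio with zero denominator is read as $+\infty$. Each model is thus tested only at iterates older than itself. For $q=1$, (2.1) is the ratio of Bastin et al. (2007).

> **Algorithm 2.1: Retrospective algorithm with memory $q$ (RTR($q$))**
>
> **Step 0: Initialisation.** The data are $x_0$, an integer $q\ge1$, radii $0<\Delta_0\le\Delta_{\max}$, and constants $0\le\eta_1\le\frac12$, $0<\tilde\eta_1\le\tilde\eta_2<1$ and $0<\gamma_1\le\gamma_2<1\le\gamma_3$. Set $k=0$.
>
> **Step 1: Model.** Stop if $g_k=0$. Otherwise choose $m_k\in\mathcal P$.
>
> **Step 2: Radius.** Skip this step if $k=0$. If iteration $k-1$ was unsuccessful, take $\Delta_k\in[\gamma_1\Delta_{k-1},\gamma_2\Delta_{k-1}]$. Otherwise take
> $$\Delta_k\in\begin{cases}[\Delta_{k-1},\min(\gamma_3\Delta_{k-1},\Delta_{\max})]&\text{if }\tilde\rho_k\ge\tilde\eta_2,\\ [\gamma_2\Delta_{k-1},\Delta_{k-1}]&\text{if }\tilde\eta_1\le\tilde\rho_k<\tilde\eta_2,\\ [\gamma_1\Delta_{k-1},\gamma_2\Delta_{k-1}]&\text{if }\tilde\rho_k<\tilde\eta_1.\end{cases}$$
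>
> **Step 3: Step.** Find $s_k$ with $\|s_k\|\le\Delta_k$ satisfying A.4 below.
>
> **Step 4: Acceptance.** Let
> $$\rho_k=\frac{f(x_k)-f(x_k+s_k)}{m_k(x_k)-m_k(x_k+s_k)}.$$
> Set $x_{k+1}=x_k+s_k$ if $\rho_k>0$ and $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise. Increase $k$ by one and return to Step 1.

Simple decrease is the case $\eta_1=0$. The size of $\rho_k$ then plays no role, and model quality is judged in hindsight alone.

## 3 Convergence theory

We use the first-order assumptions of Bastin et al. (2007), with a common constant $\kappa_{\rm H}\ge1$ for the two Hessian bounds.

**A.1** For all $x$, $f(x)\ge f_{\rm low}$ and $\|\nabla^2f(x)\|\le\kappa_{\rm H}$.

**A.2** For all $k$, $m_k(x_k)=f(x_k)$ and $\nabla m_k(x_k)=g_k$.

**A.3** For all $k$, $\beta_k\stackrel{\rm def}{=}1+\|\nabla^2m_k\|\le\kappa_{\rm H}$.

**A.4** For some $\kappa_{\rm mdc}\in(0,1)$ and all $k$,
$$m_k(x_k)-m_k(x_k+s_k)\ge\kappa_{\rm mdc}\|g_k\|\min[\|g_k\|/\beta_k,\Delta_k].$$

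The Cauchy point, and hence any global minimizer of $m_k$ in the trust region, satisfies A.4 with $\kappa_{\rm mdc}=\frac12$ (Conn et al., 2000, Theorem 6.3.1). Taylor's theorem and A.1–A.3 give

$$|f(x)-m_k(x)|\le\kappa_{\rm H}\|x-x_k\|^2\quad\text{for all }x. \tag{3.1}$$

For $\epsilon\in(0,1)$, let $K_\epsilon\le\infty$ be the first $k$ such that $\|g_k\|<\epsilon$. We also set

$$R=\frac{q+1}{q_*}\qquad\text{and}\qquad\omega_r(\epsilon)=\begin{cases}\epsilon^{2r/(r-1)}&\text{if }r>1,\\0&\text{if }r\le1.\end{cases}$$

Note that $R>1$ exactly when $q\ge q_*$. In this section, constants may depend on $n$, $q$, $\kappa_{\rm H}$, $\kappa_{\rm mdc}$ and the parameters of Step 0, but not on $\eta_1$, $\epsilon$ or $x_0$.

We first check that the memory cannot make the radius collapse.

**Lemma 3.1** Suppose that A.1–A.4 hold. Then there is a constant $\kappa_\Delta>0$ such that, for all $k<K_\epsilon$,

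$$\Delta_k\ge\kappa_\Delta\epsilon\qquad\text{and}\qquad m_k(x_k)-m_k(x_k+s_k)\ge\kappa_{\rm mdc}\kappa_\Delta\,\epsilon\|g_k\|. \tag{3.2}$$

**Proof.** Let $\bar\kappa=\kappa_{\rm mdc}(1-\tilde\eta_2)/(2q\kappa_{\rm H})$ and $\kappa_\Delta=\gamma_1^q\min[\Delta_0,\bar\kappa]$. Call an iteration $k<K_\epsilon$ *short* if $\Delta_k\le\bar\kappa\epsilon$. At a short iteration the model decreases by at least $\kappa_{\rm mdc}\epsilon\Delta_k$, so (3.1) gives $|\rho_k-1|\le\frac12$. The iteration is therefore successful and reduces $f$ by at least $\frac12\kappa_{\rm mdc}\epsilon\Delta_k$.

Suppose that iterations $k-q,\dots,k-1$ are all short, so that $\mathcal W_k=\{k-q,\dots,k\}$. For $j<i$ in this set, let $D=\Delta_j+\dots+\Delta_{i-1}\le q\bar\kappa\epsilon$. The numerator $A$ of $\tilde\rho_{i,j}$ is at least $\frac12\kappa_{\rm mdc}\epsilon D$. By (3.1), the denominator differs from $A$ by at most $\kappa_{\rm H}D^2\le(1-\tilde\eta_2)A$. Hence $\tilde\rho_k\ge1/(2-\tilde\eta_2)\ge\tilde\eta_2$ and $\Delta_k\ge\Delta_{k-1}$.

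The first inequality now follows by induction. If $k\le q$, then $\Delta_k\ge\gamma_1^q\Delta_0$. If $k>q$, then either $\Delta_k\ge\Delta_{k-1}$, or one of the $q$ preceding iterations is not short and $\Delta_k\ge\gamma_1^q\bar\kappa\epsilon$. The second inequality follows from A.4, since $\kappa_\Delta\le1/\kappa_{\rm H}$. □

The next lemma expresses that, in a space of dimension $q_*$, linear functionals cannot be small on all earlier vectors and large on the next one $q_*+1$ times in a row.

**Lemma 3.2** Let $q\ge q_*$ and $d,\delta>0$. Suppose that $a_0,\dots,a_q$ and $w_0,\dots,w_q$ lie in the unit ball of $\mathbb R^{q_*}$, that $|\langle a_i,w_i\rangle|\ge d$ for all $i$, and that $|\langle a_i,w_j\rangle|\le\delta$ for $j<i$. Then

$$\delta\ge\left(\frac d{q+2}\right)^{R/(R-1)}.$$

**Proof.** Since $d\le 1$, we may assume that $\delta\le1$. Let $V_i=\delta^2I+\sum_{j<i}w_jw_j^T$. Then $\langle a_i,V_ia_i\rangle\le(q+2)\delta^2$, and the Cauchy–Schwarz inequality gives

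$$\frac{\det V_{i+1}}{\det V_i}=1+\langle w_i,V_i^{-1}w_i\rangle\ge\frac{\langle a_i,w_i\rangle^2}{\langle a_i,V_ia_i\rangle}\ge\frac{d^2}{(q+2)\delta^2}.$$

We multiply these inequalities for $i=0,\dots,q$ and use $\|V_{q+1}\|\le q+2$ to obtain

$$\left(\frac{d^2}{(q+2)\delta^2}\right)^{q+1}\le\left(\frac{q+2}{\delta^2}\right)^{q_*}.$$

As $q_*\le q+1$, this implies that $\delta^{q+1-q_*}\ge(d/(q+2))^{q+1}$. □

It follows that $f$ must decrease across any window which passes the retrospective test. No condition on the geometry of the iterates is needed.

**Lemma 3.3** Suppose that A.1–A.4 hold and that $q\ge q_*$. Then there is a constant $\kappa_{\rm dec}>0$ with the following property. If $k<K_\epsilon$, $\mathcal W_k=\{k_0<\dots<k_q=k\}$ and $\tilde\rho_k\ge\tilde\eta_1$, then

$$f(x_{k_0})-f(x_k)\ge\kappa_{\rm dec}\,\omega_R(\epsilon).$$

**Proof.** Write $y_i=x_{k_i}$, $p_i=m_{k_i}$ and $y_{q+1}=x_k+s_k$, so that $y_{i+1}=y_i+s_{k_i}$ for $0\le i\le q$. Let $\delta=(f(y_0)-f(y_q))/\tilde\eta_1>0$. The inequality $\tilde\rho_k\ge\tilde\eta_1$ implies that

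$$0\le p_i(y_j)-p_i(y_i)\le\delta\qquad(0\le j\le i\le q). \tag{3.3}$$

Pairs formed by a vector and a symmetric matrix make up a Euclidean space of dimension $q_*$, with the Frobenius inner product on matrices. In this space we define

$$a_i=\frac{(\nabla p_i(y_0),\nabla^2p_i)}{\max[1,\|g_{k_i}\|]},\qquad w_i=(v_i,\tfrac12v_iv_i^T),\qquad v_i=y_{i+1}-y_0.$$

Because $\|v_i\|\le(q+1)\Delta_{\max}$ and $\|\nabla p_i(y_0)\|\le\|g_{k_i}\|+q\kappa_{\rm H}\Delta_{\max}$, all the $a_i$ and $w_i$ have norm at most a constant $C$. Moreover,

$$\langle a_i,w_j\rangle=\frac{p_i(y_{j+1})-p_i(y_0)}{\max[1,\|g_{k_i}\|]}.$$

For $j<i$, (3.3) gives $|\langle a_i,w_j\rangle|\le\delta$. For $j=i$, we combine $p_i(y_0)\ge p_i(y_i)$ with (3.2) and find

$$|\langle a_i,w_i\rangle|\ge\kappa_{\rm mdc}\kappa_\Delta\epsilon\min[1,\|g_{k_i}\|]\ge\kappa_{\rm mdc}\kappa_\Delta\epsilon^2.$$

It remains to apply Lemma 3.2 to the vectors $a_i/C$ and $w_i/C$. □

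We can now count the iterations.

**Theorem 3.4** Suppose that A.1–A.4 hold, and that $\eta_1>0$ or $q\ge q_*$. Then there is a constant $\kappa$, independent of $\eta_1$, such that, for all $\epsilon\in(0,1)$,

$$K_\epsilon\le\frac{\kappa\,(1+f(x_0)-f_{\rm low})}{\max[\eta_1\epsilon^2,\ \omega_R(\epsilon)]}. \tag{3.4}$$

In particular, if $q\ge q_*$ and $\eta_1=0$, then either the algorithm stops at a critical point or $\liminf_{k\to\infty}\|g_k\|=0$.

**Proof.** Let $K<K_\epsilon$. Let $P$ be the number of $k\in\{1,\dots,K\}$ such that iteration $k-1$ is successful and $\tilde\rho_k\ge\tilde\eta_1$. All other updates multiply the radius by at most $\gamma_2$. Lemma 3.1 thus gives $\kappa_\Delta\epsilon\le\Delta_0\gamma_3^P\gamma_2^{K-P}$, so $K$ is at most a constant multiple of $1+P+\log(1/\epsilon)$.

By (3.2), every successful iteration before $K$ reduces $f$ by at least $\eta_1\kappa_{\rm mdc}\kappa_\Delta\epsilon^2$. Therefore

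$$P\,\eta_1\kappa_{\rm mdc}\kappa_\Delta\epsilon^2\le f(x_0)-f_{\rm low}.$$

If $q\ge q_*$, Lemma 3.3 applies to all but at most $q$ of the $P$ indices. Each successful step contributes to at most $q$ of the corresponding windows, so that

$$(P-q)\,\kappa_{\rm dec}\,\omega_R(\epsilon)\le q\,(f(x_0)-f_{\rm low}).$$

These bounds imply (3.4), because its denominator is at most $\epsilon^2$ and the logarithmic term can be absorbed. □

## 4 Lower bounds and counterexamples

In all our examples, $m_k$ is the second-order Taylor polynomial of $f$ at $x_k$. We denote by $\chi$ a fixed $C^\infty$ function, on a space of the appropriate dimension, which equals one near the origin and is supported in the open ball of radius $\frac12$.

### 4.1 Sharpness of the Memory Threshold

An $N$-tuple of points is *poised* if no nonzero element of $\mathcal P$ vanishes on it. Given $\theta\in(0,1)$, we call $(y_1,\dots,y_N)$ *good* if it is poised and

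$$\|y_N-y_{N-1}\|<1,\qquad\max_{B(y_{N-1},1)}|\ell|<1/\theta,$$

where $\ell\in\mathcal P$ is the Lagrange polynomial equal to one at $y_N$ and to zero at the other points. The set of good tuples is open and invariant under translations.

**Lemma 4.1** For all $n\ge1$ and $\theta\in(0,1)$, there are an integer $L \geq N$, a vector $b\ne0$ and distinct points $(x_k)_{k\in\mathbb Z}$ with $x_{k+L}=x_k+b$ such that, for every $k$, the tuple $(x_{k-N+2},\dots,x_{k+1})$ is good and its Lagrange polynomial $\ell_k$ for $x_{k+1}$ satisfies $\nabla\ell_k(x_k)\ne0$.

**Proof.** By compactness, there is $\varrho\in(0,1)$ such that $\max_{B(0,\varrho)}|p|>\theta\max_{B(0,1)}|p|$ for every nonzero $p\in\mathcal P$. Let $\mathcal K$ be the set of tuples with $y_1=0$ and $\|y_{i+1}-y_i\|\le\varrho$ for which there exist $p_1,\dots,p_{N-1}\in\mathcal P$ with

$$p_i(y_1)=\dots=p_i(y_i)=0,\qquad p_i(y_{i+1})=1=\max_{B(y_i,\varrho)}|p_i|.$$

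These conditions define a closed and bounded set of points and polynomials, so $\mathcal K$ is compact. The values of $1,p_1,\dots,p_{N-1}$ at $y_1,\dots,y_N$ form a unit triangular matrix. Every tuple in $\mathcal K$ is therefore poised, with $\ell=p_{N-1}$, and is good. Hence there is $\delta>0$ such that these tuples remain good when each point is moved by at most $\delta$.

We next build a sequence greedily. Set $z_j=0$ for $j\le0$. For $k\ge0$, take a nonzero $p\in\mathcal P$ vanishing at the $N-1$ points $z_{k-N+2},\dots,z_k$, and let $z_{k+1}$ maximize $|p|$ on $B(z_k,\varrho)$. For each $a\ge0$, the tuple $(z_a,\dots,z_{a+N-1})$ translated by $-z_a$ belongs to $\mathcal K$. By compactness, there are $a\ge0$ and $L\ge N$ such that, with $b=z_{a+L}-z_a$,

$$\|z_{a+L+j}-z_{a+j}-b\|\le\delta\qquad(0\le j<N).$$

Define $x_{j+iL}=z_{a+j}+ib$ for $0\le j<L$ and $i\in\mathbb Z$. Then $\|x_j-z_{a+j}\|\le\delta$ for $0\le j<L+N$, so any $N$ consecutive points $x_k$ form a good tuple.

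This property persists under small perturbations of the parameters $(x_0,\dots,x_{L-1},b)$. For almost all parameter values, $b\ne0$ and the points are distinct. We finally show that $\nabla\ell_k(x_k)\ne0$ for almost all of them too.

Let $D(y_1,\dots,y_N)$ be the interpolation determinant in a basis of $\mathcal P$, so that $\ell_k$ is a nonzero multiple of $D(x_{k-N+2},\dots,x_k,\cdot)$. Since $L\ge N$, the points $x_{k-N+2},\dots,x_k$ are a surjective linear function of the parameters. It thus suffices to show that the polynomial map $\nabla_{y_N}D|_{y_N=y_{N-1}}$ is not identically zero. Fix a poised tuple, and let $p$ and $\bar p$ be the Lagrange polynomials of its last two points. For some $c\ne0$,

$$D(y_1,\dots,y_{N-2},y,x)=c\,[p(y)\bar p(x)-\bar p(y)p(x)].$$

Where $p(y)\neq0$, the gradient in $x$ at $x=y$ is $c\,p(y)^2\nabla(\bar p/p)(y)$. This is not identically zero, because $p$ and $\bar p$ are linearly independent. □

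The polynomials $-\ell_k$ agree with a constant function on the recent past, yet always promise a unit decrease. A small correction turns them into Taylor models.

**Theorem 4.2** Let $n\ge1$, $1\le q<q_*$, $\eta_1=0$, $\Delta_0=\Delta_{\max}$ and $\theta\in(0,1)$. Then there are a $C^\infty$ function $f$, bounded together with each of its derivatives, and an infinite run of RTR($q$) with Taylor models such that

1. every step achieves at least the fraction $\theta$ of the largest model decrease in the trust region, so that A.1–A.4 hold with $\kappa_{\rm mdc}=\theta/2$;
2. every iteration is successful and all ratios in (2.1) equal one;
3. $\inf_k\|g_k\|>0$.

**Proof.** After scaling the variables, we may assume that $\Delta_0=1$. Take the points of Lemma 4.1, and let $\ell_{k,j}$ be the Lagrange polynomial of $x_j$ in the tuple $(x_{k-N+2},\dots,x_{k+1})$. For $\mu>0$, put $f_j=\mu2^{-j}$ and, for $k\ge0$,

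$$m_k=f_k-\ell_k+\sum_{j=k-N+2}^{k}(f_j-f_k)\,\ell_{k,j}.$$

Then

$$m_k(x_j)=f_j\quad(k-N+2\le j\le k),\qquad m_k(x_{k+1})=f_k-1. \tag{4.1}$$

Only finitely many tuples occur up to translation, and $|f_j-f_k|\le2^N\mu$ in the sum. The coefficients of $m_k(x_k+\cdot)$ are therefore uniformly bounded. For the same reason, if $\mu$ is small, then

$$\inf_{k\ge0}\|\nabla m_k(x_k)\|>0\qquad\text{and}\qquad\max_{B(x_k,1)}(f_k-m_k)<1/\theta\quad(k\ge0). \tag{4.2}$$

Since the points are distinct and $b\ne0$, their mutual distances are at least some $\delta>0$. The terms of

$$f(x)=\sum_{k\ge0}\chi\big((x-x_k)/\delta\big)\,m_k(x)$$

have disjoint supports. So $f$ and each of its derivatives are bounded, and $f=m_k$ near $x_k$.

Take $s_k=x_{k+1}-x_k$. These steps are accepted because $f_{k+1}<f_k$. As $q\le N-2$, (4.1) shows that all ratios in (2.1) equal one, and the radius remains equal to one. The other two claims follow from (4.1) and (4.2). □

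Theorems 3.4 and 4.2 together show that, under A.1–A.4, *RTR($q$) with simple decrease guarantees $\inf_k\|g_k\|=0$ if and only if $q\ge n(n+3)/2$.*

### 4.2 Lower Bounds on the Number of Iterations

We now show that both terms in the denominator of (3.4) reflect actual behaviour. Let

$$p_n=n-1\quad(3\le n\le8),\qquad p_n=\tfrac12(n-1)(n-2)\quad(n\ge9).$$

**Theorem 4.3** Let $n\ge3$, $\Delta_0\ge3$ and $r=\lceil(q+1)/(p_n-1)\rceil$, and suppose that $\eta_1>0$ or $r\ge2$. For every sufficiently small $\epsilon$, there are a $C^\infty$ function and a run of RTR($q$) with Taylor models, satisfying A.1–A.4 with $\kappa_{\rm mdc}=\frac12$, such that

$$K_\epsilon\ge\frac{1-\tilde\eta_2}{2\max[\eta_1\epsilon^2,\ \omega_r(\epsilon)]}.$$

The quantities $\kappa_{\rm H}$ and $f(x_0)-f_{\rm low}$ are bounded independently of $\epsilon$ and $\eta_1$, and the admissible range of $\epsilon$ does not depend on $\eta_1$.

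**Proof.** Write $x=(u,z)\in\mathbb R^{n-1}\times\mathbb R$ and $p=p_n$. List the one-element subsets (if $n\le8$) or two-element subsets (if $n\ge9$) of $\{1,\dots,n-1\}$ as $S_1,\dots,S_p$, so that cyclically consecutive sets are disjoint. For $n\ge9$ this is possible by the theorem of Dirac (1952) that a graph on $p\ge3$ vertices with minimum degree at least $p/2$ is Hamiltonian, since $\binom{n-3}2\ge\frac12\binom{n-1}2$.

Let $v_a$ be the indicator vector of $S_a$. Let $h_a(u)$ be the square of the coordinate, or the product of the two coordinates, indexed by $S_a$. Then

$$h_a(v_a)=1,\qquad h_a(v_b)=0\ \ (b\ne a),\qquad\nabla h_a(v_{a-1})=0,\qquad\|\nabla h_a(v_a)\|\le2.$$

Set $\sigma=\epsilon^{1/(r-1)}$ if $r\ge2$ and $\sigma=0$ if $r=1$, so that $\omega\stackrel{\rm def}{=}\omega_r(\epsilon)=\epsilon^2\sigma^2$. We take $\epsilon$ so small that $\sigma\le\frac12$ and $\sigma^2\le1-\tilde\eta_2$. Let $t_1=\epsilon$ and $t_l=t_{l-1}/\sigma$ for $2\le l\le r$; all these numbers lie in $[\epsilon,1]$. Let $(u_k)$ run periodically through

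$$t_1v_1,\dots,t_rv_1,\quad t_1v_2,\dots,t_rv_2,\quad\dots,\quad t_1v_p,\dots,t_rv_p.$$

Distinct points of this list are at least $\epsilon$ apart. When $u_{k+1}=t_lv_a$, define

$$P_k(u)=-(\epsilon/t_l)^2\,[h_a(u)-h_a(u_k)].$$

As $q+1\le(p-1)r$, each of $u_{k-q},\dots,u_k$ is either a multiple of some $v_b$ with $b\ne a$, or equal to $t_{l'}v_a$ with $l'<l$. Treating $l=1$ and $l\geq2$ separately, we obtain

$$0\le P_k(u_j)\le\omega\ \ (k-q\le j\le k),\qquad \epsilon^2-\omega\le-P_k(u_{k+1})\le\epsilon^2,\qquad\|\nabla P_k(u_k)\|\le2\sigma^2\epsilon. \tag{4.3}$$

Fix a compactly supported $C^\infty$ function $\phi$ with $\phi(t)=-t$ on $[0,1]$, and let

$$f(u,z)=\phi(\epsilon z)+\sum_{k=0}^{pr-1}\chi\big((u-u_k)/\epsilon\big)P_k(u).$$

The terms of the sum have disjoint supports, on which $P_k=O(\epsilon^2)$, $\nabla P_k=O(\epsilon)$ and $\nabla^2P_k=O(1)$. Hence $f$ and $\nabla^2f$ are bounded independently of $\epsilon$.

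Let $\tau=\max[2\eta_1\epsilon^2,\omega/(1-\tilde\eta_2)]\in(0,\epsilon^2]$ and $x_k=(u_k,k\tau/\epsilon)$ for $0\le k\le1/\tau$. Then $f(x_k)=-k\tau$, the Taylor model at $x_k$ is $P_k(u)-\epsilon z$, and $\epsilon^2\le\|g_k\|^2\le2\epsilon^2$. The steps between these points have length less than three.

By (4.3), the predicted decrease lies in $[\epsilon^2,2\epsilon^2]$. Thus A.4 holds and $\rho_k\ge\tau/(2\epsilon^2)\ge\eta_1$. Again by (4.3), for $1\le i-j\le q$,

$$\tilde\rho_{i,j}=\frac{(i-j)\tau}{(i-j)\tau+P_i(u_j)}\ge\frac{\tau}{\tau+\omega}\ge\frac1{2-\tilde\eta_2}\ge\tilde\eta_2,$$

so the radius does not decrease. These points are therefore the first iterates of a valid run, which may be continued with Cauchy steps, and $K_\epsilon\ge1/\tau$. □

Three consequences follow.

- If $q=1$ and $n\ge4$, then $r=1$. The worst case for the original retrospective ratio is thus of exact order $\eta_1^{-1}\epsilon^{-2}$, uniformly for $\eta_1\in(0,\frac12]$.
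- If $n\ge3$ and $\eta_1=0$, no finite $q$ yields an $O(\epsilon^{-2})$ bound. (When $r=1$, Theorem 4.2 applies.)
- If $r\ge2$ is fixed and $q+1=r(p_n-1)$, then $R\to r$ as $n\to\infty$. The exponents in the upper and lower bounds then have the same limit.

Some restriction on the growth of the radius is also necessary in Theorem 3.4. To see this, let $n=2$, $\eta_1=0$, $t_0=1$, $t_{k+1}=2^{k+1}t_k/(1-\tilde\eta_2)$, and

$$x_k=(t_k,1-2^{-k}),\qquad f(u,z)=\phi(z)-\sum_{k\ge0}\chi(u-t_k)\frac{u-t_k}{t_{k+1}}.$$

Here $1\le\|g_k\|^2\le2$ and the predicted decrease is at least one, so A.4 holds. For every $j<i$, the numerator of $\tilde\rho_{i,j}$ is at least $2^{-i}$, and the denominator exceeds it by at most $(1-\tilde\eta_2)2^{-i}$. Hence $\tilde\rho_{i,j}\ge\tilde\eta_2$. If the radii $\Delta_k=t_{k+1}$ were allowed, even an infinite memory would fail.

### 4.3 Newton Cycles on Strongly Convex Functions

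The preceding examples are nonconvex and use inexact steps. To remove both features, we need points such that each one is the centre of an ellipsoid passing through all the others. We find them among the Fekete points of the sphere, also called extremal systems (see Sloan and Womersley, 2004).

**Lemma 4.4** For $n\ge2$ and $M=n(n+3)/2$, there are unit vectors $u_1,\dots,u_M\in\mathbb R^n$ and positive definite matrices $H_1,\dots,H_M$ such that

$$Q_i(x)\stackrel{\rm def}{=}\langle x-u_i,H_i(x-u_i)\rangle-1\quad\text{vanishes at }u_j\text{ for all }j\ne i. \tag{4.4}$$

**Proof.** Let $S$ be the unit sphere. The elements of $\mathcal P$ vanishing on $S$ are the multiples of $\|x\|^2-1$, so the restrictions of $\mathcal P$ to $S$ form a space of dimension $M$. Choose $u_1,\dots,u_M\in S$ to maximize the absolute value of the interpolation determinant for this space, and let $\ell_1,\dots,\ell_M$ be the Lagrange polynomials. Replacing one or two points cannot increase this absolute value. Hence, for $x,y\in S$ and $i\ne j$,

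$$\ell_i(x)\le1\qquad\text{and}\qquad\ell_i(x)\ell_j(y)-\ell_j(x)\ell_i(y)\le1. \tag{4.5}$$

Since $u_i$ maximizes $\ell_i$ on $S$, the gradient $\nabla\ell_i(u_i)$ is parallel to $u_i$. After adding a multiple of $\|x\|^2-1$, we may write

$$\ell_i(x)=1-\langle x-u_i,H_i(x-u_i)\rangle$$

with $H_i$ symmetric, and (4.4) holds. Every non-tangent line through $u_i$ meets $S$ again, so the first part of (4.5) shows that $H_i$ is positive semidefinite. This much is the usual optimality argument for the trust-region subproblem (see Moré and Sorensen, 1983).

It remains to exclude that $H_iv=0$ for a unit vector $v$. Assuming this, we define a linear functional $\Lambda$ on the restrictions of $\mathcal P$ to $S$.

- *Case A: $\langle v,u_i\rangle\ne0$.* Let $\bar x=u_i-2\langle v,u_i\rangle v\in S$ and $\Lambda(p)=p(\bar x)-p(u_i)$. Note that $\ell_i(\bar x)=1$.
- *Case B: $\langle v,u_i\rangle=0$.* Let $x(t)=u_i\cos t+v\sin t$ and $\Lambda(p)=\frac d{dt}p(x(t))|_{t=0}$. Note that $\ell_i(x(t))=1+O(t^4)$.

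In both cases $\Lambda(\ell_i)=0$ and $\Lambda(\langle v,\cdot\rangle)\ne0$. Since $\langle v,\cdot\rangle=\sum_j\langle v,u_j\rangle\ell_j$ on $S$, there is $j\ne i$ with $\langle v,u_j\rangle\ne0$ and $\Lambda(\ell_j)\ne0$.

The point $u_j$ is not critical for $\ell_i$ on $S$. Otherwise we would have $H_i(u_j-u_i)=\mu u_j$ for some $\mu$. Taking the inner product with $v$ would give $\mu=0$, in contradiction with (4.4). There is thus a great circle $y(s)$ with $y(0)=u_j$ and

$$\ell_i(y(s))=\alpha s+O(s^2),\quad\alpha\ne0,\qquad\ell_j(y(s))=1+O(s^2).$$

In Case A, the left-hand side of the second inequality in (4.5), at $(\bar x,y(s))$, equals $1-\alpha\Lambda(\ell_j)s+O(s^2)$. In Case B, at $(x(t),y(t^2))$, it equals $1-\alpha\Lambda(\ell_j)t^3+O(t^4)$. Either expression exceeds one for a small parameter of suitable sign, which is impossible. □

No larger family exists. Indeed, the $Q_i$ are linearly independent. The constant $1$ is not in their span, since it would then equal $-\sum_iQ_i$, whose Hessian is negative definite. Hence $M+1\le N$.

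From now on the indices of $u_k$, $H_k$ and $Q_k$ are read modulo $M$. We next glue these quadratics into one convex function.

**Lemma 4.5** Let the unit vectors $u_k$ and positive definite matrices $H_k$ satisfy (4.4). Then there is a strongly convex $C^\infty$ function $F$, quadratic outside a compact set, which coincides with $Q_{k+1}$ near $u_k$ for every $k$.

**Proof.** Write $\|w\|_k^2=\langle w,H_{k+1}w\rangle$. Choose an even $C^\infty$ function $\zeta$ with $\zeta(t)=t^2$ near zero, $1\le\zeta''\le2$, and $\zeta(t)<t^2$ for $t\ge\min_{j\ne k}\|u_j-u_k\|_k$. For $k=1,\dots,M$, let

$$G_k(x)=\langle\nabla Q_{k+1}(u_k),x-u_k\rangle+\zeta(\|x-u_k\|_k).$$

Since $\zeta''(t)$ and $\zeta'(t)/t$ are at least one, $\nabla^2G_k\succeq H_{k+1}$. Moreover, $G_k=Q_{k+1}$ near $u_k$, $G_k(u_k)=0$, and $G_k(u_j)<Q_{k+1}(u_j)\le0$ for $j\ne k$.

We add to this family the function $G_\infty(x)=C(\|x\|^2-2)$, where $C>\max_k\|H_k\|$. For some $\delta>0$, the function $G_k$ exceeds all the others by more than $2\delta$ near $u_k$, and $G_\infty$ does so outside a compact set.

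Let $\xi_1,\dots,\xi_M,\xi_\infty$ be independent random variables with a smooth even density supported in $[-\delta,\delta]$, and take the standard regularized maximum

$$F(x)=\mathbb E\,\max_k\,[G_k(x)+\xi_k].$$

This is a mollified maximum function composed with smooth functions, so it is smooth. It is strongly convex, because maxima and averages preserve a common modulus of strong convexity. Finally, it equals $G_k$ wherever $G_k$ exceeds the other functions by $2\delta$. □

Newton's method on $F$ cycles through the points $u_k$, on which $F$ vanishes. It remains to make the function values decrease strictly while keeping the retrospective ratios large.

**Theorem 4.6** There are constants $\lambda_n>0$, with $\lambda_2=1$, for which the following holds. Let $n\ge2$, $\eta_1=0$ and $\Delta_0\ge3$, and suppose that

(a) $q\le q_*-n-3$, or

(b) $q\le q_*-2$ and $\tilde\eta_2<\lambda_n$.

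Then there are a strongly convex $C^\infty$ function with bounded Hessian, and a nonempty open set of starting points, for which RTR($q$) with Taylor models and exact subproblem solutions behaves as follows. Every step is the full Newton step and is accepted, $\tilde\rho_k\ge\tilde\eta_2$ for all $k\ge1$, and the iterates approach a finite cycle containing no critical point.

**Proof.** It suffices to find an open set from which the Newton iterates approach such a cycle, with steps shorter than three, strictly decreasing function values, and $\tilde\rho_{i,j}\ge\tilde\eta_2$ for $1\le i-j\le q$. The radius then never decreases and the trust region is never active. We shall use that $\nabla Q_{k+1}(u_k)\ne0$ and that, by (4.4),

$$Q_{i+1}(u_j)=0\qquad\text{for }0\le i-j\le M-2. \tag{4.6}$$

*Case (a).* Here $n\ge3$, since $q\geq1$. Apply Lemmas 4.4 and 4.5 in dimension $n-1$, so that $M-2=q_*-n-3$, and let

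$$f(u,z)=F(u)+\psi(z),\qquad\psi(z)=z^2+\cos z.$$

We have $1\le\psi''\le3$, $\psi'(0)=0$, and $\psi'''>0$ on $(0,1)$. From any $z_0\in(0,1)$, the Newton iterates $z_k$ for $\psi$ are therefore positive and decrease strictly to zero. The Newton iterates for $f$ from $(u_0,z_0)$ are $(u_k,z_k)$. Their function values decrease strictly and, by (4.6) and $\psi'''>0$,

$$\tilde\rho_{i,j}=\frac{\psi(z_j)-\psi(z_i)}{\psi'(z_i)(z_j-z_i)+\frac12\psi''(z_i)(z_j-z_i)^2}>1\qquad(1\le i-j\le q).$$

If the starting point is slightly perturbed, the $u$-component of $x_1$ is still $u_1$, because $F=Q_1$ near $u_0$. Only finitely many of the required strict inequalities involve $x_0$, and they persist by continuity.

*Case (b).* Apply the two lemmas in dimension $n$, so that $M=q_*$. The open cone

$$C_k=\{d:\langle\nabla Q_i(u_k),d\rangle>0\text{ for all }i\ne k\}$$

contains $u_k-u_j$ for $j\ne k$, because $Q_i$ is strictly convex and $Q_i(u_j)\le0=Q_i(u_k)$. Let $b_k=u_{k+1}-u_k$. A generic choice of vectors $d_k\in C_k$, periodic in $k$, ensures that $c_k=2H_{k+1}d_{k+1}$ satisfies

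$$\langle c_k,d_k\rangle\ne0\qquad\text{and}\qquad\langle c_k,b_k\rangle\ne0. \tag{4.7}$$

Define

$$f(x)=F(x)-\sum_{k=1}^M\chi\big((x-u_k)/\varrho\big)\frac{\langle c_k,x-u_k\rangle^4}{12\langle c_k,b_k\rangle}.$$

The Hessian of the sum is $O(\varrho^2)$. We fix $\varrho$ so small that the supports are disjoint and $f$ is strongly convex. At $x=u_k+e$ with $e$ small,

$$\nabla f(x)=2H_{k+1}(e-b_k)+O(\|e\|^3),\qquad\nabla^2f(x)=2H_{k+1}-\frac{\langle c_k,e\rangle^2}{\langle c_k,b_k\rangle}c_kc_k^T.$$

The Newton step thus satisfies $s=b_k+O(\|e\|)$. Substituting this in the rank-one term of the Newton equation gives

$$x+s=u_{k+1}+\langle c_k,e\rangle^2d_{k+1}+O(\|e\|^3). \tag{4.8}$$

Choose $\delta>0$ so that each ball $B(d_k,\delta)$ lies in $C_k$ and contains no vector orthogonal to $c_k$. Consider the open sets

$$U_k=\{u_k+td:\ 0<t<\bar t,\ \|d-d_k\|<\delta\}.$$

By (4.8), the Newton step maps $u_k+td\in U_k$ to $u_{k+1}+t'd'$, where $t'=\langle c_k,d\rangle^2t^2>0$ and $d'=d_{k+1}+O(t)$. For small $\bar t$, it therefore maps $U_k$ into $U_{k+1}$ with $t'\le t/2$. From any $x_0\in U_0$ we obtain $x_k=u_k+t_k\hat d_k$, with $\|\hat d_k-d_k\|<\delta$, $t_{k+1}=O(t_k^2)$ and $t_k\downarrow0$.

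On bounded sets, $m_i=Q_{i+1}+O(t_i^2)$. For $1\le i-j\le M-2$, we have $t_i=O(t_j^2)$, and (4.6) yields

$$\begin{aligned}f(x_j)-f(x_i)&=t_j\langle\nabla Q_{j+1}(u_j),\hat d_j\rangle+O(t_j^2),\\ m_i(x_j)-m_i(x_i)&=t_j\langle\nabla Q_{i+1}(u_j),\hat d_j\rangle+O(t_j^2).\end{aligned}$$

Both expressions are positive for small $\bar t$. Let

$$\lambda_n=\min_{1\le i-j\le M-2}\frac{\langle\nabla Q_{j+1}(u_j),d_j\rangle}{\langle\nabla Q_{i+1}(u_j),d_j\rangle},$$

which is a minimum of finitely many positive numbers. If $\tilde\eta_2<\lambda_n$, then $\tilde\rho_{i,j}\ge\tilde\eta_2$ once $\delta$, and then $\bar t$, are small enough.

For $n=2$ we make the explicit choice

$$u_k=\big(\cos\tfrac{2\pi k}5,\ \sin\tfrac{2\pi k}5\big),\qquad H_k=I-\tfrac45u_ku_k^T,\qquad d_k=u_k.$$

For two distinct vertices, $t=\langle u_i,u_j\rangle$ satisfies $4t^2+2t=1$. Hence

$$Q_i(u_j)=2(1-t)-\tfrac45(1-t)^2-1=0,\qquad\langle\nabla Q_i(u_j),u_j\rangle=\tfrac85+\tfrac25t>0.$$

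Thus (4.4) holds and $d_k\in C_k$. Condition (4.7) holds because $c_k=\frac25u_{k+1}$. Finally, $\frac85+\frac25t$ is largest for adjacent vertices, which gives $\lambda_2=1$. □

This proof uses only one property of the radius update, namely that the radius does not decrease after a successful iteration with $\tilde\rho_k\ge\tilde\eta_2$. With $q=1$, it therefore applies in every dimension $n\ge2$ to the algorithm of Bastin et al. (2007), and to the update rule used in their experiments, once the acceptance test is replaced by simple decrease. Their hypothesis $\eta_1>0$ thus cannot be removed even from the $\liminf$ result (their Theorem 3.6).

## 5 Conclusion and perspectives

The acceptance threshold, which the basic trust-region method can do without, is essential to the retrospective method, whose worst-case cost is inversely proportional to it for $n\geq4$. With quadratic models and controlled radii, a longer memory can replace this threshold, and the least memory that does so under A.1–A.4 is exactly $n(n+3)/2$. Strong convexity and exact Newton steps do not change the leading term $n^2/2$. These are worst-case statements, and the constant in our upper bound grows exponentially with $q$. In practice they argue for keeping $\eta_1$ safely positive.

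Some gaps remain. For exact Newton steps on strongly convex functions, we have not decided the case $q=q_*-1$, nor the range $q_*-n-2\le q\le q_*-2$ when $n\ge3$ and $\tilde\eta_2\ge\lambda_n$. The exponents in Theorems 3.4 and 4.3 agree only asymptotically, and the steps in the latter are only required to satisfy A.4. We also do not know whether a finite memory can force the whole sequence of gradients to zero under simple decrease.

## References

F. Bastin, V. Malmedy, M. Mouffe, Ph. L. Toint, and D. Tomanos. A retrospective trust-region method for unconstrained optimization. Report 07/08, University of Namur, 2007. Published in *Mathematical Programming*, **123**, 395–418, 2010.

C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization*, **20**(6), 2833–2852, 2010.

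A. R. Conn, N. I. M. Gould, and Ph. L. Toint. *Trust-Region Methods*. SIAM, Philadelphia, 2000.

G. A. Dirac. Some theorems on abstract graphs. *Proceedings of the London Mathematical Society* (3), **2**, 69–81, 1952.

J. Fan, J. Pan, and H. Song. A retrospective trust region algorithm with trust region converging to zero. *Journal of Computational Mathematics*, **34**(4), 421–436, 2016.

F. Jarre and Ph. L. Toint. Simple examples for the failure of Newton's method with line search for strictly convex minimization. *Mathematical Programming*, **158**, 23–34, 2016.

W. F. Mascarenhas. The divergence of the BFGS and Gauss Newton methods. *Mathematical Programming*, **147**, 253–276, 2014.

J. J. Moré and D. C. Sorensen. Computing a trust region step. *SIAM Journal on Scientific and Statistical Computing*, **4**(3), 553–572, 1983.

J. Nocedal and S. J. Wright. *Numerical Optimization*, second edition. Springer, New York, 2006.

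M. J. D. Powell. On the global convergence of trust region algorithms for unconstrained minimization. *Mathematical Programming*, **29**, 297–303, 1984.

J. Rieussec and F. Bastin. Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity. arXiv:2606.30202, 2026.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *Advances in Neural Information Processing Systems*, **26**, 2013.

K. Scheinberg and Ph. L. Toint. Self-correcting geometry in model-based algorithms for derivative-free unconstrained optimization. *SIAM Journal on Optimization*, **20**(6), 3512–3532, 2010.

I. H. Sloan and R. S. Womersley. Extremal systems of points and numerical integration on the sphere. *Advances in Computational Mathematics*, **21**, 107–125, 2004.

Y. Yuan. An example of non-convergence of trust region algorithms. *In* Y. Yuan, ed., 'Advances in Nonlinear Programming', pp. 205–215. Kluwer, Dordrecht, 1998.
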